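# The Worst-Case Fluid Gap of Stochastic Routing in Acyclic Networks with Precedence Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Tokens are sent one at a time through an acyclic network with controllable and uncontrollable nodes, until each of $n$ target nodes has received a prescribed number of visits. A visit counts only after all the targets downstream of the visited node have been completed. Reveliotis and Bountourelis proposed a deterministic flow control problem as the fluid relaxation of this routing problem, and this paper determines how far apart the two optimal values can be. The stochastic optimum is at most $O(\log n)$ times the fluid optimum. The fluid optimum is at most $\exp(O(\sqrt{\log n\log\log n}))$ times the stochastic optimum, and on some networks with unit requirements it is $\exp(\Omega(\sqrt{\log n}))$ times larger. Hence the worst-case gap is $\exp((\log n)^{1/2+o(1)})$. The same estimate holds for the worst-case advantage of feedback policies over open-loop policies. The subpolynomial upper bound follows from a theorem on preemptive scheduling with arbitrary precedence constraints, a convex set of service rates and independent job sizes, which holds even against a scheduler that knows the sizes in advance.

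## 1 Introduction

Fluid models are a standard tool for the control of stochastic networks. Random quantities are replaced by their means, the resulting deterministic problem is solved, and its solution is translated into a policy for the original system [5, 6]. This practice usually rests on two arguments. Convexity shows that the fluid optimum is a *lower bound* on the stochastic optimum, as in the classical comparison for project networks [7]. The law of large numbers shows that the bound becomes *tight* when the workload is scaled up.

Both arguments apply to the optimal node visitation problem of Bountourelis and Reveliotis [2], in which tokens are routed through a stochastic digraph so as to visit each target node a required number of times. The fluid relaxation of that problem is a linear program, and it yields asymptotically optimal policies. A program of the same kind appears as the lower bound for active coverage in reinforcement learning [8].

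The learning algorithms of [4] need an additional feature, since they can sample a node only after the nodes below it have been sampled. The resulting routing problem with *precedence constraints* was formulated in [3]. Reveliotis and Bountourelis [1] introduced its fluid counterpart, solved it by mixed integer programming, and proved it NP-hard. They left the implications for the stochastic problem to future work.

The obstacle is that precedence constraints destroy convexity. A controller that observes an unexpectedly early completion may switch to a schedule that is not available in the fluid model, and such gains may accumulate. Related work on scheduling with unreliable machines [9] has obtained polylogarithmic guarantees when the precedence constraints form chains or forests [10, 11]. We are not aware of an earlier subpolynomial comparison between the fluid and the stochastic optimum for arbitrary precedence constraints in the present model.

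Let $n$ be the number of targets. Let $\Phi^*$ be the fluid optimum, $\Psi^*$ the minimum expected number of tokens, and $\Psi^{ol}$ the corresponding value for open-loop policies. The contributions of this work are as follows. First, every instance with $n\ge3$ satisfies

$$\frac{\Psi^*}{O(\log n)}\;\le\;\Phi^*\;\le\;\exp\!\big(O(\sqrt{\log n\log\log n})\big)\,\Psi^*.$$

The left inequality is routine. The right one does not depend on the size of the network, its depth, its probabilities or the magnitude of the requirements. Second, there are instances with unit requirements for which

$$\Phi^*\;\ge\;\exp\!\big(\Omega(\sqrt{\log n})\big)\,\Psi^*.$$

Thus the fluid model is not a relaxation in the usual sense, even up to polylogarithmic factors. Finally, for unit requirements, $\Phi^*$ and $\Psi^{ol}$ agree within a factor $O(\log n)$, so the gap is essentially the value of feedback. The two bounds on the gap differ by a factor $O(\sqrt{\log\log n})$ in the exponent, which we do not remove.

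The proofs use several known ideas. The representation of random completions by hidden job sizes appears in [11]. Lemma 2 is a form of Chang's inequality [12], and the use of small fingerprints in Section 3 is in the spirit of the container method [13]. Amplifying a constant gap by substituting an instance into itself is familiar from the shortest common supersequence problem [14]. The coupling in Section 5 is an instance of the extremality of comonotone distributions [15].

## 2 Problem definition and formulation

**The network** We are given an acyclic digraph $G=(V,E)$ with a single source, whose nodes are either *controllable* or *uncontrollable*. A token leaves a controllable node through an edge chosen by the controller. It leaves an uncontrollable node according to a fixed distribution, and it stops at a leaf. We allow edges of probability zero, which serve only to express precedence. Section 4 shows that this convention is inessential.

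Each node has an integer requirement $N(v)\ge0$. The *targets* are the nodes with $N(v)>0$. They form a set $J$ of size $n$, and each of them can be visited with positive probability. For distinct targets, write $u\prec v$ if $G$ has a path from $v$ to $u$. As in [1], $u$ must then be completed before $v$ can start. The *height* of a set of targets is the largest number of elements in a chain contained in it.

A *routing* assigns to every controllable node a distribution over its outgoing edges. Its *rate vector* $r$ lists the probabilities $r(v)$ with which a token visits the targets. The set $R$ of all rate vectors is a linear image of the polytope of admissible unit flows, so it is compact and convex. A path meets an antichain at most once, and therefore

$$\sum_{v\in A}r(v)\le1\qquad\text{for every antichain }A\text{ and every }r\in R. \tag{1}$$

**The stochastic routing problem** Tokens traverse $G$ one at a time. A target $v$ is *completed* when it has received $N(v)$ counted visits. It is *active* when it is not completed and all $u\prec v$ are completed. A visit is counted only at an active target. Active targets form an antichain, so each token is counted at most once.

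We denote by $\Psi^*$ the minimum expected number of tokens needed to complete all targets. This is a finite stochastic shortest path problem. It has an optimal policy that chooses the routing of each token as a function of the current vector of counts.

An *open-loop* policy is a sequence of routings fixed in advance. We denote by $\Psi^{ol}$ the infimum of the expected number of tokens over such policies. Drawing the sequence at random does not change this value.

**The fluid problem** Let $x\in\mathbb R_+^J$ be a vector of sizes. A *schedule* for $x$ of length $\tau$ consists of a measurable function $t\mapsto r_t\in R$ on $[0,\tau]$ and intervals $[a_v,b_v]\subseteq[0,\tau]$ such that

$$b_u\le a_v\ \text{ whenever }u\prec v,\qquad\int_{a_v}^{b_v}r_t(v)\,dt\ge x(v)\ \text{ for all }v\in J. \tag{2}$$

Let $\Phi[x]$ be the minimum length of such a schedule, and let $\Phi^*=\Phi[N]$. This is the problem of [1], with time equal to the amount of fluid injected.

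Averaging $r_t$ between consecutive interval endpoints, as in Proposition 1 of [1], shows that at most $2n+1$ constant pieces suffice and that the minimum is attained. The function $\Phi$ is monotone and positively homogeneous. Equation 1 gives $\Phi^*\ge\sum_vN(v)\ge n$.

**Two elementary comparisons** The first proposition converts fluid schedules into policies.

**Proposition 1** *$\Psi^*\le\Psi^{ol}\le2(8\ln(2n)+3)\,\Phi^*$.*

*Proof:* Put $\beta=8\ln(2n)$. In an optimal schedule, replace each constant piece of length $\ell$ by $\lceil\beta\ell\rceil$ tokens with the same routing. This gives a pass of at most $(\beta+3)\Phi^*$ tokens.

Among the tokens that correspond to $[a_v,b_v]$, the number visiting $v$ is a sum of independent indicators with mean at least $\beta N(v)$. By Chernoff's bound, it is below $N(v)$ with probability at most $e^{-\beta/8}=1/(2n)$. If this happens for no $v$, induction along $\prec$ shows that the pass completes all targets, from any initial state. Repeating the pass indefinitely takes at most two passes in expectation. □

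The second proposition shows that a policy is a fluid schedule for random sizes.

**Proposition 2** *Let $X(v)$, $v\in J$, be independent, with $X(v)$ the sum of $N(v)$ independent unit exponentials. Then $\mathbb E\,\Phi[X]\le\Psi^*$.*

*Proof:* Give each target an independent unit-rate Poisson process, and let $X(v)$ be the position of its $N(v)$-th point. Let $r^s$ be the rate vector that an optimal policy uses at the count vector $s$.

Run the following process in continuous time. While the count vector is $s$, each active target $v$ advances along its Poisson process at speed $r^s(v)$, and its count increases whenever it reaches a point. By memorylessness this is a Markov process with the same jump chain as the token process. Its mean holding time at $s$ is $1/\sum_{v\text{ active}}r^s(v)$, which is also the mean number of tokens spent at $s$. Hence its expected duration is $\Psi^*$. Each of its sample paths is a schedule for $X$. □

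If $\Phi$ were convex, Jensen's inequality would now give $\Phi^*\le\Psi^*$. The next section provides a substitute for that inequality.

## 3 An upper bound for the fluid gap

The definition of $\Phi$ in Equation 2 involves only the order $\prec$ and the set $R$. The result of this section uses nothing else about the network.

**Theorem 1** *Let $\prec$ be any partial order on a set $J$ of $n\ge3$ elements. Let $R\subset\mathbb R_+^J$ be compact and convex, with every coordinate positive at some point of $R$. Let $x$ be a positive vector, and let $X$ have independent nonnegative coordinates such that $\mathbb P(X(v)<x(v))\le1/4$ for all $v$. Then, for an absolute constant $c$,*

$$\Phi[x]\le g(n)\,\mathbb E\,\Phi[X],\qquad g(n)=\exp\!\big(c\sqrt{\ln n\ln\ln n}\big).$$

The proof divides time into nested windows. We show that the elements processed in a window can be served at a cost comparable to its length, if precedence is ignored and a set of polylogarithmic height is left out. The elements left out are served at the next larger scale.

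**Preliminaries** For $y\in\mathbb R_+^J$, let

$$\|y\|=\min\{s\ge0:\ y\le sr\text{ for some }r\in R\}.$$

This function is monotone, convex and subadditive. For $A\subseteq J$, abbreviate $\|A\|=\|x\mathbf 1_A\|$ and $\Phi(A)=\Phi[x\mathbf 1_A]$.

A schedule for the elements of $A$, under the induced order, extends to $J$. For $v\notin A$, set $a_v=b_v=\max\{b_u:u\in A,\ u\prec v\}$, with an empty maximum equal to zero. Hence $\Phi(A)=\|A\|$ for every antichain $A$. Also, if $A$ is partitioned into $A_1,\dots,A_p$ so that no element of a later part precedes an element of an earlier part, concatenation gives

$$\Phi(A)\le\sum_{j}\Phi(A_j). \tag{3}$$

**Lemma 1** *If $Y$ and $L$ are disjoint and $L$ has height at most $m$, then $\Phi(Y\cup L)\le(m+1)\Phi(Y)+m\|L\|$.*

*Proof:* For $v\in Y\cup L$, let $d(v)$ be the height of $\{u\in L:u\preceq v\}$. If $u\prec v$, then $d(u)\le d(v)$, and the inequality is strict when $v\in L$. Let $Y_d$ and $L_d$ be the level sets of $d$ in $Y$ and in $L$. Each $L_d$ is an antichain, and Equation 3 applies to the sequence $Y_0,L_1,Y_1,\dots,L_m,Y_m$. The claim follows by monotonicity. □

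Let $Z=\{v:X(v)<x(v)\}$. Its elements are chosen independently, each with probability at most $1/4$, and $\Phi(J\setminus Z)\le\Phi[X]$.

**Lemma 2** *If an event $\mathcal E$ has probability at least $e^{-s}$, then at most $9s$ elements satisfy $\mathbb P(v\in Z\mid\mathcal E)>1/2$.*

*Proof:* Let $D$ be the set of these elements. By Jensen's inequality and independence,

$$2^{|D|/2}\le\mathbb E\big[2^{|Z\cap D|}\mid\mathcal E\big]\le e^s(5/4)^{|D|}.$$

Since $\ln\sqrt2-\ln(5/4)>1/9$, the claim follows. □

**Windows and fingerprints** Put $\tau=2\,\mathbb E\,\Phi(J\setminus Z)$. The event $\mathcal G=\{\Phi(J\setminus Z)\le\tau\}$ has probability at least $1/2$. For each value of $Z$ in $\mathcal G$, fix a schedule of length $\tau$ for $x\mathbf 1_{J\setminus Z}$, with intervals $[a_v,b_v]$ for all $v\in J$.

Let $K=\lceil\exp\sqrt{\ln n\ln\ln n}\,\rceil$, so that $2\le K\le n$, and let $S$ be the least integer with $K^S\ge n$. For $i=0,\dots,S$, divide $[0,\tau]$ into $K^{S-i}$ closed intervals of equal length, the *windows of level $i$*. A window of positive level has $K$ children, and the window of level $S$ is the *root*. There are at most $2n^2$ windows.

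On $\mathcal G$, define for each window $w$

$$A_w=\{v:[a_v,b_v]\subseteq w\},\qquad y_w=\int_wr_t\,dt.$$

Writing $|w|$ for the length of $w$, we have

$$\|y_w\|\le|w|,\qquad y_w(v)\ge x(v)\ \text{ for }v\in A_w\setminus Z. \tag{4}$$

At the root, $A_w=J$. Since $\mathbb P(v\in Z\mid\mathcal G)\le1/2$, taking the conditional expectation of $y_w$ gives

$$\|J\|\le2\tau. \tag{5}$$

For nonempty $T\subseteq J$, let $\mathcal E(w,T)=\mathcal G\cap\{T\subseteq A_w\}$. Call this event *rare* if its probability is less than $n^{-6|T|}$. The probability that some rare event occurs is at most

$$2n^2\sum_{j\ge1}n^{j}n^{-6j}\le4n^{-3}<1/2.$$

We can therefore fix an outcome in $\mathcal G$ at which no rare event occurs. Outside conditional expectations, all the sets below refer to this outcome.

The *hull* of $T$ is the set of all $v$ such that $u\preceq v\preceq u'$ for some $u,u'\in T$. A small set can have a large hull, which is what makes the next lemma useful.

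**Lemma 3** *For every window $w$ and nonempty $T\subseteq A_w$, one can delete at most $54|T|\ln n$ elements from the hull of $T$ so that the remaining set $H$ satisfies $\|H\|\le2|w|$.*

*Proof:* The event $\mathcal E=\mathcal E(w,T)$ occurs at the fixed outcome, so its probability is at least $n^{-6|T|}$. Delete the elements with $\mathbb P(v\in Z\mid\mathcal E)>1/2$. By Lemma 2, there are at most $54|T|\ln n$ of them.

At every outcome in $\mathcal E$, the precedence constraints force the whole hull of $T$ into $A_w$. By Equation 4, the vector $\bar y=\mathbb E[y_w\mid\mathcal E]$ satisfies $\bar y(v)\ge x(v)/2$ for every remaining element $v$. By convexity, $\|\bar y\|\le|w|$. □

Assign each $v$ to the level-0 window that contains $a_v$, taking the later window in case of a tie, and to all ancestors of that window. Let $B_w$ be the set assigned to $w$. At each level these sets partition $J$, in an order compatible with $\prec$. If $u\prec v$ and both lie in $B_w$, then $a_u\le b_u\le a_v$, so $u\in A_w$. Hence $B_w\setminus A_w$ is an antichain.

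Put

$$\rho=\lfloor\log_2n\rfloor+1,\qquad\delta=\lceil216\ln n\rceil,\qquad m=\rho\delta.$$

**Lemma 4** *Every window $w$ has a set $C_w\subseteq B_w$ such that $\|C_w\|\le2\rho|w|$ and $B_w\setminus C_w$ has height at most $m$. For the root, one can take $C_w=J$.*

*Proof:* The root is covered by Equation 5. For any other window, start with $U_0=A_w$.

Given $U_j$, choose a maximal family of disjoint chains in $U_j$, each with exactly $\delta$ elements, and let $U_j'$ be their union. By maximality, $U_j\setminus U_j'$ has height at most $\delta-1$. If the family is empty, stop.

Otherwise, let $T$ be the set of the endpoints of these chains. Then $|T|\le2|U_j|/\delta$, and $U_j'$ lies in the hull of $T$. By Lemma 3, $U_j'$ splits into a set $H_j$ with $\|H_j\|\le2|w|$ and a set $U_{j+1}$ with

$$|U_{j+1}|\le\frac{108\ln n}{\delta}\,|U_j|\le\frac{|U_j|}{2}.$$

After at most $\rho$ rounds nothing remains.

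Let $C_w=B_w\cap\bigcup_jH_j$. Subadditivity gives $\|C_w\|\le2\rho|w|$. The set $B_w\setminus C_w$ is covered by the antichain $B_w\setminus A_w$ and at most $\rho$ sets of height at most $\delta-1$. Its height is therefore at most $1+\rho(\delta-1)\le m$. □

*Proof of Theorem 1:* Let $Y_w\subseteq B_w$ be the union of $C_w$ and the sets $C_{w'}$ over all descendants $w'$ of $w$. Let $\Gamma_i$ be the sum of $\Phi(Y_w)$ over the windows of level $i$. Then $\Gamma_S=\Phi(J)=\Phi[x]$.

At level 0, serve the elements of each $C_w$ one at a time. Each costs at most $2\rho\tau/K^S$, and there are at most $n$ in total. Hence $\Gamma_0\le2\rho\tau$.

Now let $w'$ be a child of $w$. The set $Y_w\cap B_{w'}$ is the disjoint union of $Y_{w'}$ and

$$L=(C_w\cap B_{w'})\setminus Y_{w'}.$$

Since $L\subseteq B_{w'}\setminus C_{w'}$, its height is at most $m$. Since $L\subseteq C_w$, we have $\|L\|\le2\rho|w|$. Equation 3 and Lemma 1 give

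$$\Phi(Y_w)\le\sum_{w'\text{ child of }w}\Big((m+1)\Phi(Y_{w'})+2m\rho|w|\Big).$$

Summing over level $i$ yields $\Gamma_i\le(m+1)\Gamma_{i-1}+2m\rho K\tau$. Consequently,

$$\Phi[x]=\Gamma_S\le(m+1)^S(\Gamma_0+2\rho K\tau)\le4\rho K(m+1)^S\tau.$$

Finally, $m=O(\log^2n)$, $S\le1+\ln n/\ln K$ and $\tau\le2\,\mathbb E\,\Phi[X]$. Substituting the value of $K$ proves the theorem. □

**Corollary 1** *Every instance of the routing problem with $n\ge3$ targets satisfies $\Phi^*\le12\,g(n)\,\Psi^*$.*

*Proof:* The density of the variable $X(v)$ in Proposition 2 is at most $s^{N(v)-1}/(N(v)-1)!$ at $s$. Hence

$$\mathbb P\big(X(v)<N(v)/12\big)\le\frac{(N(v)/12)^{N(v)}}{N(v)!}\le(e/12)^{N(v)}<1/4. \tag{6}$$

Apply Theorem 1 with $x=N/12$, and then Proposition 2. □

The proof of Proposition 1 applies to any fluid schedule. An $\alpha$-approximate solution of the problem of [1] therefore yields an open-loop policy within a factor $\alpha\,n^{o(1)}$ of the best feedback policy.

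Theorem 1 also covers preemptive scheduling on unrelated machines with arbitrary precedence constraints, where $R$ is the convex hull of the rate vectors of machine assignments. For independent exponential workloads, the optimal makespan at the mean workloads is at most $4g(n)$ times the expected optimal makespan of a clairvoyant scheduler.

Large gaps require some small requirements. If $N(v)\ge\ln(2n)$ for every target, Equation 6 shows that $X\ge N/12$ with probability at least $1/2$, and then $\Phi^*\le24\Psi^*$.

## 4 A lower bound for the fluid gap

This section shows that the exponent $1/2$ in Corollary 1 cannot be reduced.

**Theorem 2** *For every integer $k\ge14$ there is a network with at most $2^{7k^2}$ nodes, and with all requirements in $\{0,1\}$, such that*

$$\Phi^*\ge\tfrac12\,(604/601)^k\,\Psi^*.$$

*With $1/8$ in place of $1/2$, all edges leaving uncontrollable nodes can be given positive probability.*

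The construction has many *pools*, each containing many *lanes*, and each lane is blocked by a slowly served *gate*. In the token model, some gate of each pool opens almost immediately, and its lane is served at no extra cost. The remaining work of the pool can then be done efficiently, whichever lane was served. In the fluid model no gate opens early. Serving all the lanes together costs a constant factor more, and this factor compounds when the construction is substituted into itself.

**The construction** Fix $k\ge14$, and put

$$\kappa=2^k,\qquad q=2^{3k},\qquad Q=100q^2,\qquad t_0=10^8\kappa,$$

$$t_i=(601q^3)^it_0,\qquad f_i=(604q^3)^it_0.$$

We construct networks $G_0,\dots,G_k$ with the following properties.

- (a) The fluid optimum of $G_i$ is at least $f_i$.
- (b) Some policy completes $G_i$ within $t_i$ tokens, except with a probability $\varepsilon_i$ such that $\varepsilon_i+e^{-\kappa}\le(7q^2)^ie^{-\kappa}$.
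- (c) $G_i$ has at most $(15q^2)^it_0$ nodes.

The network $G_0$ is a path of $t_0$ nodes, each with requirement 1. It has all three properties, with $\varepsilon_0=0$.

Suppose that $G_i$ has been constructed for some $i<k$, and write $t=t_i$ and $f=f_i$. Note that

$$\kappa t/f\ge2^k(601/604)^k\ge10^4. \tag{7}$$

Let $\Omega=\{0,1\}^{3k}$, so that $|\Omega|=q$. The functions $\chi_z(\omega)=(-1)^{z\cdot\omega}$, $z\in\Omega$, are orthonormal under the uniform distribution on $\Omega$.

A *task* is a fresh copy of $G_i$, entered at its source. A *gate* is a single node with requirement 1. The network $G_{i+1}$ has pools $p=1,\dots,q$, and pool $p$ consists of

- a main task $M_p$;
- a gate $g_{p,z}$ and a lane task $W_{p,z}$ for each $z\in\Omega$;
- two tasks $P_{p,\omega}$ and $P'_{p,\omega}$ for each $\omega\in\Omega$.

We impose the relations

$$M_{p-1}\prec M_p,\qquad M_{p-1}\prec g_{p,z}\prec W_{p,z},\qquad P_{p,\omega}\prec P'_{p,\omega}, \tag{8}$$

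omitting those that mention $M_0$.

To express these relations in the graph, add a leaf called the *dump*, and give each task and each gate an uncontrollable *exit node*. Join every leaf of the task, or the gate itself, to this exit node. The exit node leads to the dump with probability one. It also has edges of probability zero to the entry nodes of its immediate predecessors in Equation 8. The order inside each task is unchanged, and all targets of a predecessor precede all targets of its successor.

The source of $G_{i+1}$ is controllable, and its children are uncontrollable nodes called *actions*. An action *serves* a task or a gate *at rate* $\lambda$ if it leads to its entry node with probability $\lambda/Q$. The rates are as follows.

- The *early action* $e_p$ serves $M_p$ and all the tasks $W_{p,z}$ at rate $1/3$.
- For $z\in\Omega$ and $\sigma\in\{+1,-1\}$, the *late action* $\ell_{p,z,\sigma}$ serves $W_{p,z'}$ at rate $1/3$ for every $z'\ne z$. For each $\omega$, it also serves $P_{p,\omega}$ at rate 1 if $\chi_z(\omega)=\sigma$, and $P'_{p,\omega}$ at rate 1 otherwise.
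- Every action serves every gate $g_{p,z}$ of every pool at rate $1/(\kappa t)$.

The rates of an action sum to less than $Q$, and the remaining probability leads to the dump. The source, the actions, the exit nodes and the dump have requirement zero.

There are at most $4q^2$ tasks and at most $10q^2$ other nodes. This proves (c).

**Lemma 5** *The network $G_{i+1}$ has property (b).*

*Proof:* Put $D=1.001\,Qt$. Once the predecessors of a task are completed, route the tokens entering it by the policy for $G_i$. At the source, proceed in three stages.

1. For $p=1,\dots,q$ in turn, send $0.001D$ tokens to $e_p$. Let $z_p$ be the index of a gate of pool $p$ visited by one of them, chosen arbitrarily if there is none. Then send $3D$ further tokens to $e_p$. These form the *slot* of $M_p$ and of $W_{p,z_p}$.
2. Send $0.001qD$ tokens to any action.
3. For each $p$, send three blocks of $D$ tokens to $\ell_{p,z_p,+1}$, $\ell_{p,z_p,-1}$ and $\ell_{p,z_p,+1}$, in that order. Together they form the slot of every $W_{p,z}$ with $z\ne z_p$. If $\chi_{z_p}(\omega)=+1$, the slots of $P_{p,\omega}$ and $P'_{p,\omega}$ are the first and the second block, respectively. Otherwise they are the second and the third.

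The total number of tokens is $6.002\,qD\le601q^3t=t_{i+1}$.

There are four kinds of failure.

- In Stage 1, the first $0.001D$ tokens of a pool may miss all its gates. For a given pool, this has probability at most $\exp(-0.001q/\kappa)\le e^{-\kappa}$.
- Stage 2 may miss a given gate. The same bound applies.
- A task may receive fewer than $t$ tokens in its slot. The slot is determined before it starts, and the number of these tokens is binomial with mean $1.001t$. By Chernoff's bound, the probability is at most $\exp(-10^{-6}t/2.002)\le e^{-\kappa}$.
- A task may need more than $t$ tokens after its predecessors are completed. This has probability at most $\varepsilon_i$.

Suppose that no failure occurs. Induction over the slots shows that the predecessors of each task are completed before its slot starts, and that the task is completed when the slot ends. In particular, $g_{p,z_p}$ is completed before the slot of $W_{p,z_p}$, and all gates are completed by the end of Stage 2. Thus

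$$\varepsilon_{i+1}\le4q^2(\varepsilon_i+e^{-\kappa})+2q^2e^{-\kappa},$$

which implies (b). □

**Lemma 6** *The network $G_{i+1}$ has property (a).*

*Proof:* Consider a piecewise constant schedule for $G_{i+1}$, and measure time in units of $Qf$. The *time spent on an action* is the amount of fluid sent to it, in these units. The *interval of a task* is the smallest interval containing those of its targets.

If time within the interval of a task is measured by the fluid entering that task, we obtain a schedule for $G_i$. By (a) for $G_i$, at least $f$ fluid enters the task during its interval. In the new units, every task therefore needs at least one unit of service, where service is rate multiplied by time. By Equation 7, the interval of every gate has length at least $10^4$.

Suppose that the schedule has length less than $6.04q$. Let $c_p$ be the right endpoint of the interval of $M_p$, with $c_0=0$. Call pool $p$ *prompt* if $c_p-c_{p-1}<10^4$. At most $6.04\cdot10^{-4}q$ pools are not prompt. We claim that the time spent on the actions of a prompt pool is at least $6.05$. This gives a contradiction, because

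$$6.05\,(1-6.04\cdot10^{-4})\,q>6.04\,q.$$

To prove the claim, fix a prompt pool $p$. Let $\theta$ be the time spent on $e_p$, let $s_z$ be the time spent on the two actions $\ell_{p,z,\pm1}$, and let $s=\sum_zs_z$. Assume that $\theta+s<6.05$.

The task $M_p$ requires at least 3 units of $e_p$ before $c_p$. All the gates of the pool finish after $c_p$, so these units do not help the lanes. The requirement of $W_{p,z}$ gives $(\theta-3)+(s-s_z)\ge3$. Hence

$$s<3.05,\qquad s_z\le\theta+s-6<0.05\quad\text{for all }z. \tag{9}$$

Choose an instant at which exactly $s/2$ has been spent on the late actions of this pool. Let $\alpha_z$ be the time spent on $\ell_{p,z,+1}$ minus the time spent on $\ell_{p,z,-1}$ before this instant. Let $\beta_z$ be the same difference after it. Then $|\alpha_z|+|\beta_z|\le s_z$.

The service available to $P_{p,\omega}$ before the instant and the service available to $P'_{p,\omega}$ after it are, respectively,

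$$\frac s4+\frac12\sum_z\alpha_z\chi_z(\omega)\qquad\text{and}\qquad\frac s4-\frac12\sum_z\beta_z\chi_z(\omega).$$

Since $P_{p,\omega}\prec P'_{p,\omega}$, either the first task ends by the instant or the second starts after it. So one of these two quantities is at least 1. It follows that, for every $\omega$,

$$\Big(\sum_z\alpha_z\chi_z(\omega)\Big)^2+\Big(\sum_z\beta_z\chi_z(\omega)\Big)^2\ge(2-s/2)^2>0.22.$$

Averaging over $\omega$, and using orthonormality and Equation 9, we obtain

$$0.22<\sum_z(\alpha_z^2+\beta_z^2)\le\sum_zs_z^2\le0.05\cdot3.05<0.16,$$

which is impossible. This proves the claim.

Every schedule therefore has length at least $6.04q$ in the new units. In the original units this is $6.04\,qQf=f_{i+1}$. □

*Proof of Theorem 2:* For $k\ge14$, property (c) bounds the number of nodes of $G_k$ by $2^{7k^2}$, and property (b) gives $\varepsilon_k\le1/2$.

Restart the policy every $t_k$ tokens, with simulated counts reset to zero. The true counts always dominate the simulated ones, so a successful run completes the network. Hence $\Psi^*\le2t_k$, while $\Phi^*\ge f_k$ by (a).

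For the last assertion, give each edge of probability zero the probability $\zeta=1/(4f_k|E|)$, taking this mass from the corresponding edge to the dump. The order $\prec$ does not change. Under a common routing, tokens in the two networks can be coupled so that they agree except with probability $|E|\zeta$.

A run of the policy now succeeds with probability at least $1/4$, so $\Psi^*\le4t_k$. A schedule of length at most $f_k$ for the new network gives every target of the old network at least $3/4$ of its requirement. Its length is therefore at least $3f_k/4$. The stated bound follows. □

## 5 Feedback considerations

The policy of Lemma 5 uses feedback, since its late actions depend on which gates opened early. The next theorem shows that feedback is necessary for a gap of this size. Its proof replaces the randomness of the tokens by random amounts of fluid.

**Theorem 3** *If all requirements are in $\{0,1\}$, then $\Phi^*\le2(1+8\ln(4n))\,\Psi^{ol}$.*

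*Proof:* Let $r_1,r_2,\dots$ be the rate vectors of an open-loop policy with finite expected cost $\Psi$, and put $T=\lfloor2\Psi\rfloor$. The policy finishes within $T$ tokens with probability at least $1/2$. Also $T\ge2n$.

A state is the set $I$ of completed targets, which is closed under taking predecessors. Let $U_1,\dots,U_T$ be independent and uniform on $(0,1)$. The *threshold step* $t$ completes simultaneously all the active targets with $r_t(v)\ge U_t$. A target $v$ belongs to the resulting state exactly when all its predecessors lie in $I$ and either $v\in I$ or $r_t(v)\ge U_t$. For fixed $U_t$, this map on states therefore preserves intersections.

We first show that $T$ threshold steps finish with probability at least $1/2$. Replace the token steps by threshold steps one at a time, starting with the last. When step $t$ is replaced, condition on the preceding state $I$ and on $U_{t+1},\dots,U_T$. The states from which the remaining steps finish form a nonempty family that is closed under intersection and enlargement. They are thus exactly the states containing some fixed state $I_0$.

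If $I_0\subseteq I$, both kinds of step succeed. Otherwise, a token step can succeed only if $I_0\setminus I$ consists of a single active target $v$. It then succeeds with probability $r_t(v)$, and so does the threshold step. Hence no replacement decreases the probability of finishing.

The probability that some $U_t$ is less than $1/(4T)$ is at most $1/4$. Moreover, the variable

$$\Lambda=\sum_{t=1}^TU_t^{-1}\,\mathbf 1\{1/(4T)\le U_t\le n/T\}$$

has mean $T\ln(4n)$, so it exceeds $8T\ln(4n)$ with probability at most $1/8$. We can therefore fix thresholds for which the process finishes, every $U_t$ is at least $1/(4T)$, and $\Lambda\le8T\ln(4n)$.

Convert these steps into a fluid schedule. If $U_t\le n/T$, use $r_t$ for time $1/U_t$, which serves all the targets completed in step $t$. If $U_t>n/T$, serve those targets one at a time with $r_t$, in time at most $T/n$ each. The total length is at most $\Lambda+T\le2(1+8\ln(4n))\Psi$. □

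The following corollary collects the results of the paper.

**Corollary 2** *There are constants $c_1,c_2>0$ such that, for all sufficiently large $n$, the suprema of $\Phi^*/\Psi^*$ and of $\Psi^{ol}/\Psi^*$ over the instances with at most $n$ targets both lie between*

$$\exp\!\big(c_1\sqrt{\ln n}\big)\qquad\text{and}\qquad\exp\!\big(c_2\sqrt{\ln n\ln\ln n}\big).$$

*The lower bounds hold already for networks with at most $n$ nodes and requirements in $\{0,1\}$.*

*Proof:* The upper bounds follow from Corollary 1 and Proposition 1. Instances with at most two targets have $\Phi^*\le2\|N\|\le2\Psi^*$, by convexity of $\|\cdot\|$ and Proposition 2. For the lower bounds, take the largest $k$ with $2^{7k^2}\le n$ in Theorem 2, and apply Theorem 3. □

## 6 Conclusion

This paper compared the flow control problem of [1] with the stochastic routing problem that motivated it. An optimal fluid schedule always yields an open-loop policy within a factor $n^{o(1)}$ of the best feedback policy. In the worst case, neither the fluid optimum nor any open-loop policy is within a polylogarithmic factor of the stochastic optimum, and both gaps are $\exp((\log n)^{1/2+o(1)})$. These statements are asymptotic, and the constant in the exponent of the lower bound is small.

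Two questions remain open. The first is whether the factor $\sqrt{\log\log n}$ can be removed from the exponent of the upper bound. The proof of Theorem 1 does not use the fact that policies cannot anticipate the future, and this fact may help. The second is whether a superpolylogarithmic gap also occurs for the more restricted rate sets of unrelated machine scheduling.
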